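# On Detecting Low-pass Graph Signals from Adversarially Chosen Nodes of a Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $K$-means score of the leading covariance eigenvectors can be used to decide whether partially observed graph signals are low-pass. The existing guarantee for this detector rests on a conjecture about bulk eigenvectors and is not explicit in the number $n$ of observed nodes. We determine, up to powers of $\log N$, how many nodes the detector needs when an adversary who knows the graph chooses them. The graph is an assortative stochastic block model with $N$ nodes, a fixed number of equal blocks, edge probabilities at most $1/2$, and mean degree $d$ above a fixed power of $\log N$. Signals are sub-Gaussian, and each block holds a fixed share of the observed nodes. If $n\ge N\,\mathrm{polylog}(N)/\sqrt d$, the detector is correct with high probability for every such choice of nodes and every filter of sharpness $\eta\le (n/N)^{3/2}/\mathrm{polylog}(N)$, given an explicit number of samples. No eigenvector conjecture, covariance gap, flat passband or bound on the noise is assumed. If $n\le N/(\sqrt d\,\mathrm{polylog}(N))$, no threshold on the score works for all choices, even with ideal filters and the exact covariance.

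*Index Terms*—graph signal processing, low-pass graph filter, partial observations, eigenvector delocalization.

## I. INTRODUCTION

Many methods in graph signal processing (GSP) take for granted that the data come from a low-pass graph filter. Community inference with hidden nodes [3] is one example. It is therefore useful to test this property from the data, when the graph is unknown and only some nodes are observed.

Zhang, He and Wai [2] proposed to test whether the rows of the leading covariance eigenvectors form $K$ clusters. Nguyen and Wai [1] extended this detector to partial observations. Their Theorem 1 assumes a gap in the observed covariance, a flat passband, small noise, and nearly orthogonal sampled eigenvectors. It also assumes the conjecture that no bulk eigenvector of the stochastic block model (SBM) is clusterable. An explicit bound in the number of observed nodes is left open there.

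The difficulty is that a vector which is not clusterable on the whole graph may be clusterable on the observed nodes. Sensors need not be placed independently of the graph, so we let an adversary place them. Our contributions, under the model assumptions H1–H4 below, are:

- We prove that about $N/\sqrt d$ observed nodes suffice, however they are placed, for sufficiently sharp filters (Theorem 1). The conjecture and the other four assumptions listed above are not needed.
- We prove that this number is optimal for the $K$-means score up to logarithmic factors (Theorem 2). For dense graphs it is about $\sqrt N$.
- We bound the number of entries that a bulk eigenvector of the normalized Laplacian can have in a short interval (Theorem 3). The bound is optimal up to logarithmic factors for all lengths down to $1/\sqrt{Nd}$.

The closest work on the last point concerns no-gaps delocalization. For matrices with independent entries up to symmetry, Rudelson and Vershynin [4] bound the norm of an eigenvector on any $\rho N$ coordinates from below by a power of $\rho$, with exponent at least six. Christoffersen, Luh, Nguyen and Wang [5] bound the distance from constant vectors for the centered Laplacian of a dense random graph. They obtain $(\log N)^{-O(1/\rho)}$ for $\rho\ge1/\log\log N$. For the normalized Laplacian of the SBM we obtain $\rho^{3/2}/\mathrm{polylog}(N)$, down to $\rho=\mathrm{polylog}(N)/\sqrt d$, within any block carrying a $1/K$ share of the energy.

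We borrow from [5] the ideas of reshuffling neighbors and of combining block elimination with an overcrowding estimate; see also [6]. Our resolvent bound adapts the bootstrap of [7], [8], and our entrywise bound uses the leave-one-out method of [9], [10]. The optimal exponent comes from applying reshuffling to sets of only $\log^4N$ nodes and then counting these sets.

Section II states the problem and Section III the results. All proofs are in the appendices.

**Notations.** We write $L=\log N$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\max}$ is the largest absolute entry, and $s_K(\cdot)$ is the $K$th largest singular value. Constants $c,C>0$ depend only on $K$, $\alpha$ and the sub-Gaussian norm below. Throughout, $N$ is sufficiently large.

## II. PROBLEM STATEMENT

Let $A$ be the adjacency matrix of a graph on $N$ nodes, and $D=\mathrm{diag}(d_i)$ its degree matrix. The normalized Laplacian $L_{\rm norm}=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. Put $V_K=[v_1,\dots,v_K]$, and call $v_{K+1},\dots,v_N$ the *bulk* eigenvectors.

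A graph filter is a matrix $\mathcal H=\sum_jh(j)v_jv_j^\top$ with real responses $h(j)$. This includes all polynomials in $L_{\rm norm}$, and the two classes agree when the $\lambda_j$ are distinct. Sort the responses as $|h_1|\ge\dots\ge|h_N|$, with corresponding eigenvectors $u_1,\dots,u_N$, and put $U_K=[u_1,\dots,u_K]$.

**Definition 1.** The filter is $K$-low-pass if $\max_{j>K}|h(j)|<\min_{j\le K}|h(j)|$.

Let $S$ be a set of $n$ nodes, let $E_o$ restrict a vector to $S$, and put $\rho=n/N$. We observe $M$ independent copies of
$$y_o=E_o(\mathcal Hx+w).$$
Both $S$ and $\mathcal H$ may depend on the graph in any way. The detector knows none of the three.

**Problem 1.** Given $K$, $N$ and the observations, decide between $\mathcal T_0$: $\mathcal H$ is $K$-low-pass, and $\mathcal T_1$: it is not.

## III. LOW-PASS DETECTION WITH ADVERSARIAL OBSERVATIONS

The $K$-means score of a matrix or vector $X$ is
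$$\mathbb K^*(X)=\min_\Pi\|(I-\Pi)X\|_F^2 ,$$
where $\Pi$ ranges over the projectors onto vectors that are constant on each cell of a partition into at most $K$ cells. We analyze the detector of [1] without changing it.

> **Algorithm 1** [1]. Form the sample covariance $\widehat C_o$ of the $M$ observations, and its top $K$ orthonormal eigenvectors $\widehat Q$. Output $\mathcal T_0$ if $\mathbb K^*(\widehat Q)<\delta$, and $\mathcal T_1$ otherwise.

### A. Performance Analysis

**H1.** The graph has $K\ge2$ equal blocks, with $K$ fixed, and no loops. Edges are independent, with probability $p+r$ within blocks and $r$ across blocks, where $0<r\le p$ and $p+r\le1/2$. We put $d=N(p/K+r)$.

**H2.** We have $h_K\ne0$ and $|h_{K+1}|\le\eta|h_K|$ with $\eta<1$.

**H3.** The vectors $x$ and $w/\sigma$ are centered and isotropic, with bounded sub-Gaussian norm. They are independent of each other and of $(A,S,\mathcal H)$. The case $w=0$, $\sigma=0$ is allowed.

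**H4.** Each block contains at least $\alpha n$ nodes of $S$, for a fixed $\alpha\in(0,1/(2K)]$.

Define the relative noise level and the observed stopband energy by
$$\bar\sigma=\sigma/|h_K|,\qquad \nu=h_K^{-2}\sum_{j>K}h_j^2\|E_ou_j\|^2\le n\eta^2 .$$

**Theorem 1.** *Under H1, with probability at least $1-1/N$ the graph has the following property. Take any $S$, filter and signals satisfying H2–H4, and put $\theta=\rho^3/L^{104}$. If*
$$n\ge \frac{L^{52}N}{\sqrt d},\qquad \eta^2\le\theta,\qquad M\ge CL+\frac{\nu}{\theta}+n\Big(\frac{\bar\sigma^2}{\theta}+\frac{\bar\sigma^4}{\theta^2}\Big),\tag{1}$$
*then Algorithm 1 with $\delta=\rho^2/L^{102}$ is correct with probability at least $1-1/N$ over the signals.*

Any noise level is allowed, at the price of more samples. The ratio $|h_1/h_K|$ plays no role. Without noise, $O(n)$ samples suffice, and $O(\log N)$ suffice if the filter is also ideal ($\eta=0$). The first condition in (1) requires $d\ge L^{104}$. We have not optimized the powers of $L$, so the result is asymptotic.

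The reduction behind Theorem 1 loses no such powers and holds at logarithmic degree. Put
$$\omega=\eta+\sqrt{\nu/M}+\bar\sigma\big((n/M)^{1/4}+(n/M)^{1/2}\big).$$

**Proposition 1.** *Assume H1–H4, $d\ge CL$, $n\ge L$ and $M\ge CL$. With probabilities as in Theorem 1,*
$$\sqrt{\mathbb K^*(\widehat Q)}\le C\big(\sqrt{L/d}+\omega/\sqrt\rho\big)\quad\text{under }\mathcal T_0,\tag{2}$$
$$\|E_ov\|\sqrt{\mathbb K^*(\widehat Q)}\ge\sqrt{\mathbb K^*(E_ov)}-C\omega\quad\text{under }\mathcal T_1,\tag{3}$$
*where $v$ is any bulk eigenvector among the columns of $U_K$.*

It remains to bound $\mathbb K^*(E_ov)$ from below. In [1] this is done by comparison with $\mathbb K^*(v)$, using a lemma whose proof covers only the low-frequency eigenvectors. The resulting lower bound on the score has a leading term proportional to $N/n$, although the score never exceeds $K$. We use a different argument, based on Theorem 3.

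### B. Necessity and the Role of Bulk Eigenvectors

**Theorem 2.** *Assume H1 and $d\ge L^{104}$. With probability $1-o(1)$, the following holds for every $n$ with*
$$2K(K+1)\le n\le \frac{N}{L^{52K+9}\sqrt d}.$$
*There are an ideal low-pass filter and an ideal non-low-pass filter, each with a set of $n$ nodes satisfying H4, such that the top $K$ eigenvectors $Q^{(0)}$ and $Q^{(1)}$ of their exact observed covariances satisfy*
$$\mathbb K^*(Q^{(1)})\le\frac1{Ld}<\frac cd\le\mathbb K^*(Q^{(0)}).$$
*Hence no threshold $\delta$ classifies both correctly.*

Both theorems rely on the following estimate. Call a block *heavy* for a unit vector $v$ if the restriction of $v$ to it has squared norm at least $1/K$. Every unit vector has a heavy block.

**Theorem 3.** *Assume H1 and $d\ge L^{84}$. With probability at least $1-1/(2N)$, every bulk eigenvector $v$ satisfies $\|v\|_\infty\le CL^8/\sqrt N$. Moreover, for every heavy block $\mathcal B$ of $v$, every $\varepsilon\ge d^{-1/2}$ and every interval $\mathcal I$ of length $\varepsilon/\sqrt N$,*
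$$\#\{i\in\mathcal B:\ v(i)\in\mathcal I\}\le L^{42}\varepsilon N.\tag{4}$$

For $\varepsilon\le1$, the pigeonhole principle gives an interval containing $c\varepsilon N$ such entries. Thus (4) is optimal up to the factor $L^{42}$.

These results explain the threshold. An adversary can select $\rho N$ nodes on which a bulk eigenvector is blockwise constant to relative precision about $\rho$, and cannot do much better. Low-frequency eigenvectors are blockwise constant to relative precision about $d^{-1/2}$. The two precisions meet at $\rho=d^{-1/2}$.

**Conclusions.** Under H1–H4 and for sharp filters, the $K$-means detector needs $N/\sqrt d$ adversarially placed nodes, up to logarithmic factors. The converse concerns this score, not all tests. We do not claim that the conditions on $\eta$ and $M$ are optimal. Our argument bypasses the conjecture of [1], [2]: it gives $\mathbb K^*(v)\ge cL^{-84}$ for bulk eigenvectors, rather than a constant.

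## APPENDIX A: PROOF OF THEOREM 1

**Additional Notations.** Let $Z\in\{0,1\}^{N\times K}$ be the block membership matrix and $\bar A=Z(pI+r\mathbf 1\mathbf 1^\top)Z^\top$. The rows of $\bar A$ sum to $d$, its entries are at most $Kd/N$, and $d\le2Np$. Write $U_o=E_oU_K$. The technical lemmas are stated and proved in Appendix D.

*Proof of Proposition 1.* Under $\mathcal T_0$, the columns of $U_K$ are those of $V_K$ in some order. Lemma 1(c) and H4 give
$$s_K(U_o)\ge c\sqrt\rho,\qquad \|(I-\Pi)U_o\|\le C\sqrt{\rho L/d},$$
where $\Pi$ corresponds to the blocks. Let $Q$ be an orthonormal basis of the range of $U_o$. Then $\|(I-\Pi)Q\|\le C\sqrt{L/d}$. By Lemma 2, and since both subspaces have dimension $K$,
$$\|QQ^\top-\widehat Q\widehat Q^\top\|=\|(I-\widehat Q\widehat Q^\top)Q\|\le C\omega/\sqrt\rho .$$
This proves (2).

Under $\mathcal T_1$, H2 forces some column $v$ of $U_K$ to be a bulk eigenvector. Let $\Pi$ attain $\mathbb K^*(\widehat Q)$. By Lemma 2,
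$$\|(I-\Pi)E_ov\|\le\|(I-\Pi)\widehat Q\|\,\|E_ov\|+C\omega,$$
which proves (3). ∎

*Proof of Theorem 1.* Condition (1) gives $\omega\le4\rho^{3/2}L^{-52}$ and $\sqrt{L/d}\le\rho L^{-51.5}$. Under $\mathcal T_0$, (2) yields $\sqrt{\mathbb K^*(\widehat Q)}\le C\rho L^{-51.5}<\sqrt\delta$.

Under $\mathcal T_1$, take $v$ as in (3) and put $\varepsilon=\alpha\rho/(2KL^{42})\ge d^{-1/2}$. By (4), any $K$ intervals of length $\varepsilon/\sqrt N$ contain at most $\alpha n/2$ entries of a heavy block. By H4, for any $K$ centers, at least $\alpha n/2$ observed entries are therefore at distance at least $\varepsilon/(2\sqrt N)$ from all of them. Hence
$$\sqrt{\mathbb K^*(E_ov)}\ge c\rho^{3/2}L^{-42}.$$
Since $\|E_ov\|\le CL^8\sqrt\rho$, (3) gives $\sqrt{\mathbb K^*(\widehat Q)}\ge c\rho L^{-50}>\sqrt\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Both observed sets will have $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ nodes in each block, so H4 holds. Each filter will be the projector onto $K$ eigenvectors. When $U_o$ has rank $K$, its range is then the leading eigenspace of the exact covariance.

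*The low-pass case.* Take $U_K=V_K$, so that $U_o$ has rank $K$ by Lemma 1(c). Consider the $K+1$ degree windows
$$[d+2j\sqrt d,\ d+(2j+1)\sqrt d],\qquad j=0,\dots,K.$$
By the central limit theorem, a given degree falls in each window with probability at least $c$. Two degrees share only one edge, so the corresponding indicators have covariance $o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ each window contains $cN$ nodes of the first block. Choose $S$ with at least $cn$ nodes from each window.

Since $v_1(i)=(d_i/\sum_ld_l)^{1/2}$, the values of $v_1$ in different windows are at least $c/\sqrt{Nd}$ apart. Any $K$ centers miss one of the windows by half this distance, so $\mathbb K^*(E_ov_1)\ge c\rho/d$. The vector $E_ov_1$ lies in the range of $Q^{(0)}$ and has squared norm at most $C\rho$. Hence $\mathbb K^*(Q^{(0)})\ge c/d$.

*The non-low-pass case.* Let $v=v_{K+1}$, let block $b$ be heavy for $v$, and take $O$ from Lemma 1(c). Choose $j$ with $|(O^{-1})_{jb}|\ge c$. Let $U_K$ be $V_K$ with column $j$ replaced by $v$.

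Tile $\mathbb R^K$ by cubes of side $s=L^{-51}/\sqrt d$. By Lemma 1(c) and Theorem 3, the rows of $\sqrt NU_K$ from any one block meet at most
$$(CL^8/s)\big(C\sqrt{L/d}/s\big)^{K-1}\le L^{52K+8}\sqrt d$$
cubes. Thus any $N/(2K)$ nodes of a block include $n$ whose rows lie in one cube.

For each block $a\ne b$, choose the observed nodes from one cube. Fix a representative $i_a$ among them and put $t_a=\sqrt Nv(i_a)$. Let $t^*$ be the value of $t_b$ that would make $(O^{-1}t)_j=0$. In block $b$, discard the nodes with $|\sqrt Nv(i)-t^*|\le L^{-42}/(4K)$. By (4), at least $N/(2K)$ nodes remain. Choose the observed nodes of block $b$ from one cube among these, and define $i_b$ and $t_b$ in the same way.

Now $|(O^{-1}t)_j|\ge cL^{-42}$ and $\|t\|\le CL^8$. Let $O(t)$ be $O$ with column $j$ replaced by $t$. Then $O^{-1}O(t)$ is the identity with column $j$ replaced by $O^{-1}t$, so $s_K(O(t))\ge cL^{-50}$.

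The matrix $O'$ formed by the $K$ representative rows differs from $O(t)$ by at most $C\sqrt{L/d}\le CL^{-51.5}$. So $s_K(O')\ge cL^{-50}$ as well. Finally,
$$\sqrt NU_o=E_oZO'+\Delta,\qquad \|\Delta\|\le Cs\sqrt n,\qquad s_K(E_oZO')\ge c\sqrt nL^{-50}.$$
Hence $U_o$ has rank $K$, and the block partition gives $\mathbb K^*(Q^{(1)})\le Cs^2L^{100}\le1/(Ld)$. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Additional Notations.** Put
$$m=\lceil L^4\rceil,\qquad \ell=\lceil L^3\rceil,\qquad \kappa_0=L^{16}/N,\qquad \tau=L^{-6}/N.$$
With $C_0$ from Lemma 1(b), let $\mathcal M=N^{-5}\mathbb Z\cap[-C_0/\sqrt d,\,C_0/\sqrt d]$. For $\mu\in\mathcal M$, put $H=(A-\mu D)/\sqrt d$.

For a set $J$ of at most $m$ nodes, put
$$T=J^c,\qquad W=H_{TT},\qquad B=H_{TJ}=A_{TJ}/\sqrt d .$$
Let $P$ be the spectral projector of $W$ on $[-\tau,\tau]$. Let $R$ equal $W^{-1}$ on the range of $I-P$, and zero on the range of $P$. Let $\mathcal V_J$ consist of the coordinate vectors of $\mathbb R^T$ and the columns of $B$.

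For $l\in T$, let $c_l$ be the number of neighbors of $l$ in $J$, and put $\partial J=\{l\in T:0<c_l<|J|\}$. Let $\mathcal F_J$ be generated by $A_{TT}$ and the counts $(c_l)$. These determine the degrees in $T$, so $W$, $P$, $R$ and $B\mathbf 1$ are all $\mathcal F_J$-measurable.

A matrix $Y$ with rows $Y_l$, $l\in T$, and at most $\ell$ columns is *$J$-admissible* if
$$\|Y\|_{\max}\le \frac{L^9}{\sqrt N},\qquad \sum_{l\in\partial J}Y_l^\top Y_l\succeq\frac d{NL}I .$$

The bound (4) is trivial for $\varepsilon\ge L^{-42}$. For the remaining range it suffices to prove the bound $CL^{41}\varepsilon N$ for the values $\varepsilon=2^jd^{-1/2}\le2L^{-42}$, of which there are at most $L$. Fix one of them.

*Step 1: flat sets are rare.* Let $J$ be a set of $m$ nodes in one block. For each $\mu\in\mathcal M$ with $\operatorname{rank}P<2K\ell$, choose an $\mathcal F_J$-measurable $N^{-2}$-net of the ball of radius 2 in the range of $P$. It can be taken of size at most $(5N^2)^{2K\ell}\le C^m$.

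Call $J$ *flat* if there are such a $\mu$, a net point $g$, and $t\in N^{-1}\mathbb Z\cap[-1,1]$ for which $x=g-tRB\mathbf 1$ is $J$-admissible and
$$\|B^\top x-\mu\sqrt d\,t\mathbf 1\|_\infty\le L^{36}\varepsilon/\sqrt N.\tag{5}$$
Each candidate $x$ is $\mathcal F_J$-measurable. Lemma 5 and a union bound give
$$\mathbb P(J\text{ is flat})\le N^7C^m(L^{41}\varepsilon)^{m-1}\le(CL^{41}\varepsilon)^m .$$
By Markov's inequality, with probability at least $1-2^{-m}$,
$$\#\{\text{flat sets}\}\le(CL^{41}\varepsilon N/m)^m.\tag{6}$$

*Step 2: subsets of a level set are flat.* Work on the events of Lemmas 1, 3 and 6. Let $v$ be a bulk eigenvector with eigenvalue $1-\mu_*$, and put $f=\sqrt dD^{-1/2}v$. Then $(A-\mu_*D)f=0$, so some $\mu\in\mathcal M$ has $\|Hf\|\le N^{-4}$.

Lemma 3(b) with $J=\emptyset$ bounds $\|f\|_\infty$, and hence $\|v\|_\infty$, by $CL^8/\sqrt N$. The degree bound then gives $\|f-v\|_\infty\le CL^{8.5}/\sqrt{Nd}$.

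Fix a heavy block $\mathcal B$ and an interval $\mathcal I$ of length $\varepsilon/\sqrt N$. Let $\mathcal L$ consist of the nodes $i\in\mathcal B$ with $v(i)\in\mathcal I$ that are *rich* for $f$, in the sense of Lemma 4. There is a grid point $t$ with $|f(i)-t|\le L^9\varepsilon/\sqrt N$ on $\mathcal L$.

Take any $J\subseteq\mathcal L$ of size $m$. Write $f_J=t\mathbf 1+e$, so that $\|e\|_1\le CL^{13}\varepsilon/\sqrt N$. By Lemma 6, $\operatorname{rank}P<2K\ell$. Let $g$ be a net point nearest to $Pf_T$, and put $x=g-tRB\mathbf 1$. Since $(Hf)_T=Wf_T+Bf_J$ and $RW=I-P$,
$$f_T-x=(Pf_T-g)+R(Hf)_T-RBe .$$
The first two terms have norm at most $N^{-2}$ each, and the vectors in $\mathcal V_J$ have norm at most 2. Lemma 3(c) therefore gives
$$|a^\top(f_T-x)|\le CL^{35}\varepsilon/\sqrt N\qquad(a\in\mathcal V_J).\tag{7}$$

Next, $(Hf)_J=H_{JJ}f_J+B^\top f_T$. The matrix $H_{JJ}+\mu\sqrt d\,I$ has absolute row sums at most $Cm/\sqrt d$. Hence
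$$\|B^\top f_T-\mu\sqrt d\,t\mathbf 1\|_\infty\le CL^{12}\varepsilon/\sqrt N .$$
Together with (7), this proves (5).

It remains to check admissibility. By (7), $\|x\|_\infty\le L^9/\sqrt N$. Fix $i\in J$. By Lemma 4, the norm of $f$ on the neighbors of $i$ in $\partial J$ is at least $c\sqrt{d/N}$. There are at most $2d$ such neighbors, so by (7) the norm of $f_T-x$ on them is at most $CL^{-7}\sqrt{d/N}$. Thus $x$ is $J$-admissible and $J$ is flat.

*Step 3: counting.* If $|\mathcal L|\ge m$, Step 2 gives at least $(|\mathcal L|/m)^m$ flat sets. By (6), $|\mathcal L|\le CL^{41}\varepsilon N$. This bound also holds if $|\mathcal L|<m$, because $\varepsilon N\ge\sqrt N$. By Lemma 4, at most $CL^{38}N/d\le CL^{38}\varepsilon N$ nodes of $\mathcal B$ are not rich. Adding these proves the required bound. The exceptional probabilities sum to $O(N^{-2})$. ∎

## APPENDIX D: TECHNICAL LEMMAS

**Lemma 1.** *Assume H1 and $d\ge CL$. With probability at least $1-N^{-2}$:*

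*(a) $\|A-\bar A\|\le C\sqrt d$ and $\max_i|d_i-d|\le C\sqrt{dL}\le d/2$. No $\ell$ nodes have $\ell$ common neighbors.*

*(b) $1-\lambda_j\ge1/(5K)$ for $j\le K$, and $|1-\lambda_j|\le C_0/\sqrt d$ for $j>K$.*

*(c) $\|\sqrt NV_K-ZO\|_{\max}\le C\sqrt{L/d}$ for a $K\times K$ matrix $O$ with singular values in $[c,C]$.*

*Proof.* By [11, Theorem 5.2], a graph with independent edges of probability at most $d'/N$, where $d'\ge L$, satisfies $\|A-\mathbb EA\|\le C\sqrt{d'}$ with probability at least $1-N^{-3}$. Apply this with $d'=Kd$. The degree bound is Bernstein's inequality. The last claim in (a) fails with probability at most $N^{2\ell}2^{-\ell^2}$.

The matrix $D^{-1/2}\bar AD^{-1/2}$ has rank $K$, and its nonzero eigenvalues are at least $1/(4K)$. Weyl's inequality gives (b).

For (c), put $X=A-\bar A$. For $\mu\in[1/(5K),1]$, define
$$E=\frac{X-\mu\,\mathrm{diag}(X\mathbf 1)}{\mu d}.$$
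Define $E^{(i)}$ in the same way after setting row and column $i$ of $X$ to zero. Both have norm at most $C\sqrt{L/d}\le1/2$. For a block indicator $z$, put $F=(I-E)^{-1}z$ and $F'=(I-E^{(i)})^{-1}z$. Then $F'_i=z_i$, and $F'$ is independent of row $i$ of $X$.

Entry $i$ of $\mu d(E-E^{(i)})F'$ is $\sum_jX_{ij}(F'_j-\mu F'_i)$. By Bernstein's inequality it is at most $C\sqrt{dL}\|F'\|_\infty$ in modulus, with probability at least $1-N^{-10}$. The other entries are $X_{ji}(F'_i-\mu F'_j)$, with total norm at most $C\sqrt d\|F'\|_\infty$. Hence
$$\|F-F'\|\le C\sqrt{L/d}\,\|F'\|_\infty .$$
It follows that $\|F'\|_\infty\le2\|F\|_\infty$ and $|F_i-z_i|\le C\sqrt{L/d}\|F\|_\infty$. Taking all $i$ gives $\|F-z\|_\infty\le C\sqrt{L/d}$. A grid of mesh $N^{-2}$ and the bound $\|\partial_\mu E\|\le C$ make this uniform in $\mu$.

For $j\le K$, put $\mu=1-\lambda_j$ and $f=\sqrt dD^{-1/2}v_j$. Then $f=(I-E)^{-1}\bar Af/(\mu d)$. The vector $\bar Af/(\mu d)$ is constant on blocks, with entries at most $C/\sqrt N$. So $f$, and therefore $v_j$, is entrywise within $C\sqrt{L/(Nd)}$ of it. The singular values of $O$ are controlled because $V_K$ and $\sqrt{K/N}Z$ both have orthonormal columns. ∎

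**Lemma 2.** *Assume H2, H3, $n\ge L$ and $M\ge CL$. With probability at least $1-1/N$, we have $\|(I-\widehat Q\widehat Q^\top)U_o\|\le C\omega$.*

*Proof.* Normalize $|h_K|=1$. We use [12, Theorem 9]. For a centered sub-Gaussian vector with covariance $\Sigma$, it bounds the error of the sample covariance by $C\|\Sigma\|(\sqrt\zeta+\zeta)$ with probability at least $1-e^{-u}$. Here $u\ge1$ and $\zeta=(u+\operatorname{tr}\Sigma/\|\Sigma\|)/M$.

Write the $n\times M$ data matrix, divided by $\sqrt M$, as
$$Y=U_o\,\mathrm{diag}(h_1,\dots,h_K)X_1+X_2+X_3.$$
The matrix $X_1$ holds the passband coordinates of the excitations, $X_2$ is the stopband output, and $X_3$ is the noise. The quoted bound with $u=2L$ gives
$$s_K(X_1)\ge\tfrac12,\qquad\|X_2\|\le C\omega,\qquad\|X_3X_3^\top-\sigma^2I\|\le C\omega^2 .$$
Let $P_2$ project onto the sum of the row spaces of $X_1$ and $X_2$. It has rank at most $2n$ and is independent of $X_3$. A net argument on $a^\top X_3P_2b$ gives $\|X_3P_2\|\le C\sigma\sqrt{n/M}\le C\omega$, with probability at least $1-N^{-2}$.

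Let $P_1$ project onto the row space of $X_1$, and put $X'=X_2+X_3$. Then $\|X'P_1\|\le C\omega$ and $\|X'X'^\top-\sigma^2I\|\le C\omega^2$. Since $Y(I-P_1)=X'(I-P_1)$,
$$\|\widehat C_o-\sigma^2I-YP_1Y^\top\|\le C\omega^2 .$$
The matrix $YP_1Y^\top$ has rank at most $K$. So the $(K+1)$th largest eigenvalue of $\widehat C_o-\sigma^2I$ is at most $C\omega^2$, which gives $\|(I-\widehat Q\widehat Q^\top)YP_1\|\le C\omega$. Finally,
$$YP_1=U_o\,\mathrm{diag}(h_1,\dots,h_K)X_1+X'P_1,$$
and $\mathrm{diag}(h_1,\dots,h_K)X_1$ has a right inverse of norm at most 2. ∎

The remaining lemmas assume H1 and $d\ge L^{84}$, and use the notation of Appendix C.

**Lemma 3.** *With probability $1-O(N^{-2})$, for all $\mu\in\mathcal M$ and all $J$ with $|J|\le m$:*

*(a) $|a^\top(W-\mathrm i\kappa_0)^{-1}b|\le C$ for $a,b\in\mathcal V_J$.*

*(b) If $\|Wx\|\le\kappa_0\|x\|$, then $\|x\|_\infty\le CL^8\|x\|/\sqrt N$.*

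*(c) $|a^\top Rb|\le CL^{22}$ for $a,b\in\mathcal V_J$.*

*Proof.* Put $\phi=L^{-5}$ and $\psi=L^{-7}$. For $\kappa\in[\kappa_0,L^5]$, let $G=(H-\mathrm i\kappa)^{-1}$. Let $\tilde H$ and $\tilde G=\tilde G^{(i)}$ be the corresponding matrices for the graph with node $i$ deleted and the degrees recomputed.

Call a matrix *$s$-bounded* if its diagonal entries are at most $s\Gamma$ and its other entries at most $s\phi$ in modulus. The constant $\Gamma$ is chosen below. We claim that for fixed $\mu,\kappa$, outside an event of probability $e^{-cL^2}$, the following implication holds:

> If Lemma 1(a) holds and $G$ and all $\tilde G^{(i)}$ are 2-bounded, then they are all 1-bounded. If also $\kappa\le1$, then $|G_{ii}|\ge c$ for all $i$.

*Concentration.* Fix $i$. Let $a$ be column $i$ of $A/\sqrt d$ without entry $i$. Put $\bar a=\mathbb Ea$ and $\xi=a-\bar a$. The vector $\xi$ is independent of $\tilde G$, and
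$$\sum_l|\tilde G_{jl}|^2=\operatorname{Im}\tilde G_{jj}/\kappa\le2\Gamma/\kappa.$$

Let $u$ be the uniform probability vector on the other nodes of the block of $i$. Then $\bar a=\bar Au/\sqrt d$, with $\bar A$ restricted to the remaining nodes. So Lemma 1(a) gives
$$\bar a=(\tilde H-\mathrm i\kappa)u+g,\qquad\|g\|\le C(1+\kappa)/\sqrt N.$$
Consequently $\tilde G\bar a=u+\tilde Gg$ has entries at most $\psi$. Also $\bar a^\top\tilde G\bar a=\bar a^\top u+u^\top g+g^\top\tilde Gg=o(1)$.

Condition on the graph without $i$. We have $\mathbb E\xi_l^2\le K/N$ and $|\xi_l|\le d^{-1/2}$. Outside an event of probability $e^{-cL^2}$, Bernstein's inequality gives
$$\max_{j,k}\Big|\sum_{l\le k}\tilde G_{jl}\xi_l\Big|\le\psi,\qquad |\xi^\top\tilde G\bar a|\le L\psi,\qquad\Big|\sum_j\tilde G_{jj}(\xi_j^2-\mathbb E\xi_j^2)\Big|\le\psi .$$
The sum $\sum_j\xi_j\sum_{l<j}\tilde G_{jl}\xi_l$ is a martingale. Stop it when an inner sum first exceeds $\psi$. Freedman's inequality then bounds it by $L\psi$, with the same exceptional probability. Therefore
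$$\|\tilde Ga\|_\infty\le2\psi,\qquad a^\top\tilde Ga=\sum_j(\mathbb E\xi_j^2)\tilde G_{jj}+o(1).\tag{8}$$

*Restoring the degrees.* The principal minor of $H$ without $i$ is $\tilde H-\mu\,\mathrm{diag}(a)$. Its resolvent is $G'=(I-\Xi)^{-1}\tilde G$, where $\Xi=\mu\tilde G\,\mathrm{diag}(a)$.

The diagonal matrix $\mu\,\mathrm{diag}(a)$ has at most $2d$ nonzero entries, each at most $C_0/d$ in modulus. So $\Xi$ has absolute row sums $O(\phi)$, and $\|\Xi\tilde G\|_{\max}=O(\phi^2)$. It follows that
$$\|G'a\|_\infty\le4\psi,\qquad\|G'-\tilde G\|_{\max}=O(\phi^2),$$
$$a^\top(G'-\tilde G)a=\mu\sum_la_l(\tilde Ga)_l(G'a)_l=O(\psi^2).$$
For $j,l\ne i$, the Schur complement formulas read
$$G_{ii}^{-1}=H_{ii}-\mathrm i\kappa-a^\top G'a,\qquad G_{ji}=-G_{ii}(G'a)_j,$$
$$G_{jl}=G'_{jl}+G_{ii}(G'a)_j(G'a)_l .$$
Thus $G_{ji}=O(\psi)$ and $G_{jl}-\tilde G_{jl}=O(\phi^2)$. This holds for every $i$. So all off-diagonal entries of $G$ and of the $\tilde G^{(i)}$ are $o(\phi)$, and their diagonals agree up to $o(1)$.

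*The diagonal.* For $\kappa>1$ we have $|G_{ii}|\le1$. Let $\kappa\le1$, and let $\gamma\in\mathbb C^K$ hold the block averages of $G_{jj}$. For $i$ in block $b$, (8) and the first Schur formula give
$$-G_{ii}^{-1}=\mu\sqrt d+\mathrm i\kappa+(\mathsf S\gamma)_b+o(1),\tag{9}$$
where, by H1,
$$\mathsf S=\frac N{Kd}\big(p(1-p-2r)I+r(1-r)\mathbf 1\mathbf 1^\top\big)\succeq\frac I{8K}.$$
Multiply (9) by $G_{ii}$ and average over the block. This gives $|\gamma_b||(\mathsf S\gamma)_b|\le2+(C_0+1)|\gamma_b|$. Summing over $b$,
$$\|\gamma\|^2/(8K)\le2K+(C_0+1)\sqrt K\|\gamma\|.$$
So $\|\gamma\|\le\Gamma_0$ for a constant $\Gamma_0$ that does not depend on $\Gamma$. By (9), diagonal entries in the same block differ by $o(1)$, and $|G_{ii}|\ge c$. Taking $\Gamma=\Gamma_0+2$ proves the claim.

At $\kappa=L^5$ all the resolvents are 1-bounded. Decrease $\kappa$ to $\kappa_0$ in steps of at most $N^{-3}$. Each step changes the entries by at most $1/N$. Induction and a union bound over the steps and over $\mathcal M$ show that, at $\kappa_0$, the matrix $G$ is 1-bounded and $|G_{ii}|\ge c$.

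*Minors.* Since $m\phi\to0$, we have $\|G_{JJ}^{-1}\|\le C$, and the rows of $G_{TJ}$ have norm at most 1. Put $G_W=(W-\mathrm i\kappa_0)^{-1}$. Part (a) follows from the identities
$$G_W=G_{TT}-G_{TJ}G_{JJ}^{-1}G_{JT},\qquad G_WB=-G_{TJ}G_{JJ}^{-1},$$
$$B^\top G_WB=H_{JJ}-\mathrm i\kappa_0-G_{JJ}^{-1}.$$
For (b), write $x=G_W(W-\mathrm i\kappa_0)x$, and note that the rows of $G_W$ have norm at most $C/\sqrt{\kappa_0}$.

For (c), every real $z$ satisfies
$$\Big|\frac{\mathbf 1\{|z|>\tau\}}z-\operatorname{Re}\frac1{z-\mathrm i\kappa_0}\Big|\le\frac{\kappa_0}\tau\operatorname{Im}\frac1{z-\mathrm i\kappa_0}.$$
Expand in the eigenbasis of $W$, and use the Cauchy–Schwarz inequality and (a). Since $\kappa_0/\tau=L^{22}$, this proves (c). ∎

**Lemma 4.** *Suppose Lemma 1(a) holds. Let $Y$ have $N$ rows and at most $2\ell$ columns, with $\|Y\|_{\max}\le CL^8/\sqrt N$ and $\sum_{l\in\mathcal B}Y_l^\top Y_l\succeq I/(2K)$ for a block $\mathcal B$. Call $i\in\mathcal B$ rich for $Y$ if*
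$$\sum_lA_{il}Y_l^\top Y_l\succeq \frac{d}{8KN}I.$$
*At most $CL^{38}N/d$ nodes of $\mathcal B$ are not rich. If $\ell\le|J|\le m$ and $i\in J$ is rich, then $\sum_{l\in\partial J}A_{il}Y_l^\top Y_l\succeq(cd/N)I$.*

*Proof.* For $i\in\mathcal B$, we have $\sum_l\bar A_{il}Y_l^\top Y_l\succeq pI/(2K)\succeq dI/(4KN)$. Apply $\|A-\bar A\|\le C\sqrt d$ to each entrywise product of two columns of $Y$. This gives
$$\sum_i\Big\|\sum_l(A-\bar A)_{il}Y_l^\top Y_l\Big\|_F^2\le Cd\sum_l\|Y_l\|^4\le CdL^{38}/N .$$
A node that is not rich contributes at least $cd^2/N^2$, which proves the first claim.

A neighbor of $i\in J$ outside $\partial J$ either lies in $J$ or is a common neighbor of $J$. There are at most $m+\ell$ such nodes. They contribute at most $CL^{23}/N=o(d/N)$ in norm. ∎

**Lemma 5.** *Let $J$ lie in one block, with $2\le k=|J|\le m$. Let $Y$ be an $\mathcal F_J$-measurable, $J$-admissible matrix with $k'$ columns. For every $\mathcal F_J$-measurable $Y_0$ and every $\varepsilon\ge L^{17}/\sqrt d$,*
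$$\mathbb P\big(\|Y^\top B-Y_0\|_{\max}\le\varepsilon/\sqrt N\ \big|\ \mathcal F_J\big)\le(L^5\varepsilon)^{k'(k-1)} .$$

*Proof.* Given $\mathcal F_J$, the rows of $A_{TJ}$ are independent, and row $l$ is the indicator of a uniform $c_l$-subset of $J$. Let $X$ be $\sqrt NY^\top B$ without its last column. It has $q=k'(k-1)$ entries.

The product Fejér kernel gives Esseen's inequality: any cube of side $2\varepsilon$ has probability at most
$$(C\varepsilon)^q\int_{\|\Theta\|_{\max}\le1/\varepsilon}\big|\mathbb Ee^{\mathrm i\langle\Theta,X\rangle}\big|\,d\Theta .$$
Row $l$ contributes to $\langle\Theta,X\rangle$ the sum $\zeta_l$ of $c_l$ entries, sampled without replacement, of the vector
$$\beta=\big(\sqrt{N/d}\,Y_l\Theta,\ 0\big)\in\mathbb R^k.$$
We have $\|\beta\|_1\le m\ell L^9/(\varepsilon\sqrt d)\le1$. Let $\bar\beta$ be the mean of its entries. For $l\in\partial J$,
$$\operatorname{Var}\zeta_l=\frac{c_l(k-c_l)}{k(k-1)}\sum_j(\beta_j-\bar\beta)^2\ge\frac{\|\beta\|^2}{k^2}.$$
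The inequality uses $c_l(k-c_l)\ge k-1$ and $\beta_k=0$.

For an independent copy $\zeta_l'$ we have $|\zeta_l-\zeta_l'|\le1$, so
$$|\mathbb Ee^{\mathrm i\zeta_l}|^2=\mathbb E\cos(\zeta_l-\zeta_l')\le1-\tfrac23\operatorname{Var}\zeta_l.$$
By admissibility, the integrand is therefore at most $\exp(-\|\Theta\|_F^2/(3m^2L))$. Integration gives the bound $(C\varepsilon m\sqrt L)^q\le(L^5\varepsilon)^q$. ∎

**Lemma 6.** *With probability $1-O(N^{-2})$, we have $\operatorname{rank}P<2K\ell$ for all $\mu\in\mathcal M$ and all $J$ of size $m$.*

*Proof.* Work on the events of Lemmas 1 and 3. Suppose the range of $P$ contains a subspace of dimension $2K\ell$. Extend its vectors by zero on $J$.

On this subspace, the $K$ quadratic forms $\|x_{\mathcal B}\|^2$ sum to $\|x\|^2$. One of them has at least $2\ell$ eigenvalues that are at least $1/K$. Otherwise some nonzero vector would have less than a $1/K$ share of its energy in every block. So there are a block $\mathcal B$ and a subspace $\mathcal E$ of dimension $2\ell$ on which $\|x_{\mathcal B}\|^2\ge\|x\|^2/K$.

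By Lemma 3(b), Lemma 4 applies to an orthonormal basis of $\mathcal E$. Let $\mathcal R\subseteq\mathcal B$ be its rich nodes. The other nodes of $\mathcal B$ carry at most a fraction $CL^{54}/d$ of the energy of any $x\in\mathcal E$. Hence
$$\|x\|^2\le2K\|x_{\mathcal R}\|^2\le2N\|x_{\mathcal R}\|_\infty^2\qquad(x\in\mathcal E).$$

Among the rows of this basis indexed by $\mathcal R$, choose $2\ell$ that maximize the absolute determinant. This determinant is nonzero, so the chosen nodes lie outside $J$. By Cramer's rule, each chosen node $i$ has a vector $x^{(i)}\in\mathcal E$ that equals 1 at $i$, vanishes at the other chosen nodes, and is bounded by 1 on $\mathcal R$. In particular, $\|x^{(i)}\|\le\sqrt{2N}$.

Let $J'$ consist of $\ell$ of the chosen nodes, and put $T'=(J\cup J')^c$. Let $Y$ be an orthonormal basis for the span of the $\ell$ vectors $x^{(i)}$ with $i\notin J'$. By Lemmas 3(b) and 4, it has the following properties:

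> The $\ell$ columns of $Y$ are orthonormal and supported on $T'$, the matrix $Y$ is $J'$-admissible, and $\|H_{T'T'}Y_{T'}\|\le\tau$.

For fixed $(\mu,J,J')$, the set of matrices with these properties is determined by $\mathcal F_{J'}$. Whenever this set is nonempty, let $Y_*$ be an $\mathcal F_{J'}$-measurable choice from it. For $i\in J'$,
$$(Wx^{(i)})_{T'}=H_{T'T'}x^{(i)}_{T'}+H_{T'i}.$$
Multiplying by the transpose of $Y_*$, restricted to $T'$, gives
$$\|Y_*^\top H_{T'i}\|\le2\tau\sqrt{2N}\le3L^{-6}/\sqrt N\qquad\text{for all }i\in J'.$$
By Lemma 5 applied to $J'$, this event has probability at most $(3/L)^{\ell(\ell-1)}\le e^{-L^6/2}$. There are at most $N^{6+m+\ell}=e^{O(L^5)}$ triples $(\mu,J,J')$, so a union bound completes the proof. ∎
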